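\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Insider Trading with Dynamic Gaussian Information:\\ The Markovian Equilibrium without Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Danilova's theorem on the Markovian equilibrium of a Kyle--Back market with dynamic private information. The proof covers existence, uniqueness of the inconspicuous pricing rule, and the description of all optimal strategies. The payoff is a strictly increasing, square integrable function of a Gaussian signal. The normalized variance of the signal exceeds that of the noise trades by an amount whose reciprocal is locally integrable before the terminal date. One covariance computation replaces both the Kalman--Bucy filter and the law of the iterated logarithm, and one block trade gives uniqueness. Strategies are required to be semimartingales before the terminal date. We show that the theorem needs this reading, and determine exactly when it also holds for semimartingales on the closed interval.
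\end{abstract}

\section{Introduction}

In the models of Kyle \cite{Ky} and Back \cite{B}, an insider who knows the value of an asset hides her orders among those of noise traders. Back and Pedersen \cite{BP} let her learn this value gradually. For such a market, with general semimartingale strategies, Danilova \cite[Theorem 3.1]{D} found a Markovian equilibrium in closed form. She showed that no other Markovian pricing rule supports undetected trading, and she described all optimal strategies.

The central difficulty is to show that the total order is a Brownian motion for the market makers and yet ends at the final value of the signal. In \cite{D} the first property comes from the Kalman--Bucy filter and its Riccati equation. The second comes from a time change, the law of the iterated logarithm and an asymptotic estimate. Campi, \c{C}etin and Danilova \cite[Section 3]{CCD} gave another proof, which keeps the filter and obtains the terminal value from an exponential supermartingale under a growth condition. The more general approach of \cite{CENV} also goes through filtering. See \cite{CDbook} for an account of dynamic bridges.

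The proof below makes two simplifications. First, two second moments of the solution of the insider's linear equation can be evaluated exactly by the product rule. They show that the total order has covariance $s\wedge t$, and they identify its terminal value as well. No filter or pathwise estimate is needed, and the conditions imposed in \cite{D,CCD} near the terminal date can be dropped. Second, the uniqueness proof in \cite{D} solves the insider's problem for every candidate pricing rule, which takes a second bridge construction. We observe instead that any terminal mispricing can be exploited, path by path, by one last trade.

Several ingredients are not ours. The integrating factor for the linear equation appears in \cite{D}. Gaussian methods for deciding when a linear drift preserves Brownian motion were developed by F\"ollmer, Wu and Yor \cite{FWY}; see also \cite{Wu} and the discussion in \cite{CCD}. The wealth identity of Proposition \ref{wealth} is Back's verification argument \cite{B}, written with the convex potential of \cite{BCEL} and \cite[Proposition 3.5]{CENV}, and with jumps treated as in \cite[Theorem 3.1]{CD}. We include its proof. The idea that an optimizing insider leaves no terminal mispricing is also in \cite{B}, and our last trade imitates the order of the one-period insider in \cite{Ky}. From stochastic calculus we use only It\^o's formula, It\^o's isometry and basic facts about martingales \cite{Pr}.

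Section 2 describes the market. Section 3 states and proves the theorem, and Section 4 concludes. The appendix, which the proof does not use, deals with the meaning of admissibility at the terminal date. The non Markovian equilibria of \cite[Section 4]{D} are not considered.

\section{The Model Setup}

Let $W$ and $B$ be standard Brownian motions and let $v$ be a centered normal variable with variance $\sigma^2$, the three being independent. The firm value is
\[
Z_t=v+\int_0^t\sigma_z(s)\,dW_s,\qquad 0\le t\le 1,
\]
with $\sigma_z$ deterministic. The stock pays $f(Z_1)$ at time $1$, and the interest rate is zero. The participants are as follows.

\begin{itemize}
\item \emph{Noise traders} have cumulative demand $B$.
\item \emph{Market makers} see the total order $Y=\theta+B$, where $\theta$ is the insider's position, and quote $P_t=H(Y_t,t)$. Their filtration $\cF^M$ is the augmented filtration of $Y$.
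\item \emph{The insider} is risk neutral and sees $Z$ and $P$. As in \cite[Remark 2.2]{D}, her filtration $\cF^I$ is identified with the augmented filtration of $(Z,B)$.
\end{itemize}

A \emph{strategy} is an $\cF^I$-adapted c\`adl\`ag process $\theta$ on $[0,1]$, with $\theta_0=0$, which is a semimartingale on $[0,T]$ for every $T<1$. Its cost up to time $t<1$ is
\[
C_t=\theta_tP_t-\int_0^t\theta_{s-}\,dP_s=\int_0^tP_{s-}\,d\theta_s+[P,\theta]_t .
\]
Its total cost and final wealth are
\begin{equation}\label{X}
C_1=C_{1-}+P_1\Delta\theta_1,\qquad X_1^\theta=f(Z_1)\theta_1-C_1 .
\end{equation}
When $\theta$ and $P$ are semimartingales on $[0,1]$, this is the wealth $(f(Z_1)-P_1)\theta_1+\int_0^1\theta_{s-}dP_s$ of \cite{D}. Throughout, \emph{increasing} means strictly increasing, as it must in \cite{D}, where the pricing functions are inverted.

\begin{definition}
A strategy is \emph{admissible} for $H$, written $\theta\in\cA(H)$, if the limit $C_{1-}$ exists and is finite almost surely, and
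\begin{equation}\label{nodouble}
\E\int_0^1H^2(Y_t,t)\,dt<\infty .
\end{equation}
It is \emph{inconspicuous} if $Y$ is a Brownian motion on $[0,1]$ in its own filtration.
\end{definition}

\begin{definition}\label{rule}
A function $H:\R\times[0,1]\to\R$, of class $C^{2,1}$ on $\R\times[0,1)$, is an \emph{admissible pricing rule} if, with $h=H(\cdot,1)$:
\begin{enumerate}
\item $\E\big[h^2(B_1)+\int_0^1H^2(B_t,t)\,dt\big]<\infty$;
\item $H(\cdot,t)$ is increasing for every $t\in[0,1]$;
\item $h^{-1}(f(Z_1))$ is almost surely defined and is square integrable.
\end{enumerate}
\end{definition}

\begin{definition}
An admissible pricing rule $H$ and a strategy $\theta\in\cA(H)$ form an \emph{equilibrium} if:
\begin{enumerate}
\item $H$ is rational, that is, $H(Y_t,t)=\E[f(Z_1)\mid\cF^M_t]$ for all $t\in[0,1]$;
\item $\theta$ is optimal, that is, it maximizes $\E X_1^\theta$ among the strategies in $\cA(H)$ for which this expectation is defined.
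\end{enumerate}
If $\theta$ is also inconspicuous, $H$ is called an \emph{inconspicuous equilibrium pricing rule}.
\end{definition}

\begin{remark}
Two conventions at $t=1$ deserve mention. In \cite{D} pricing rules are $C^{2,1}$ up to $t=1$, which for the equilibrium rule amounts to assuming $f\in C^2$. Our class contains those rules and avoids that assumption. Also, \cite{D} does not specify the interval on which strategies are semimartingales or have bounded variation. Remark \ref{closed} covers the other possible reading.
\end{remark}

The standing assumptions, including the normalization, are those of \cite{D}.

\begin{assumption}\label{a1}
The function $f$ is increasing and $\E f^2(Z_1)<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\sigma^2+\int_0^1\sigma_z^2(s)\,ds=1$, so that $Z_1$ is standard normal.
\end{assumption}

\section{The Markovian Equilibrium}

The insider's advantage is measured by
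\[
\gamma(t)=\E Z_t^2-t=\sigma^2+\int_0^t\sigma_z^2(s)\,ds-t .
\]
This function is absolutely continuous, with $\gamma(0)=\sigma^2$ and $\gamma(1)=0$.

\begin{assumption}\label{a3}
For every $t<1$ we have $\gamma(t)\ge0$ and $\int_0^t ds/\gamma(s)<\infty$.
\end{assumption}

Assumptions 3.1 and 3.2 of \cite{D} require, among other things, that $\gamma\ge0$ and $\int_0^t\gamma^{-2}ds<\infty$ for $t<1$. They therefore imply Assumption \ref{a3}.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and define
\begin{equation}\label{star}
H^*(y,t)=\E f(y+B_1-B_t),\qquad
\theta^*_t=\int_0^t\frac{Z_s-Y^*_s}{\gamma(s)}\,ds,\qquad Y^*=\theta^*+B,
\end{equation}
with $\theta_1^*=\lim_{t\uparrow1}\theta^*_t$.
\begin{enumerate}
\item[(a)] The pair $(H^*,\theta^*)$ is an equilibrium, and $\theta^*$ is inconspicuous.
\item[(b)] Every inconspicuous equilibrium pricing rule $H$ equals $H^*$, except possibly at points $(y,1)$ where $f$ jumps. There is no exception if $f$ or $H(\cdot,1)$ is continuous.
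\item[(c)] A strategy $\theta\in\cA(H^*)$ is optimal for $H^*$ if and only if, almost surely,
\begin{enumerate}
\item[1.] $\theta$ is continuous on $[0,1]$ and has bounded variation on $[0,T]$ for every $T<1$;
\item[2.] $Y_1=Z_1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}\label{closed}
Suppose that only semimartingales on the closed interval $[0,1]$ are admitted as strategies. Under the same assumptions, (b) and (c) remain true, with bounded variation on all of $[0,1]$ in (c). Part (a) remains true if and only if
\begin{equation}\label{root}
\int_0^1\gamma(t)^{-1/2}\,dt<\infty ,
\end{equation}
because otherwise $\theta^*$ is not such a semimartingale. The choice $\sigma^2=1/2$, $\sigma_z^2(t)=t$ meets the assumptions of \cite{D}, but gives $\gamma(t)=(1-t)^2/2$ and violates (\ref{root}). Thus the theorem of \cite{D}, for its full range of parameters, has to be read as above. These claims are proved in Appendix A.
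\end{remark}

The proof consists of three propositions and a lemma. We begin by computing the insider's wealth when the pricing rule solves the backward heat equation.

\begin{proposition}\label{wealth}
Let $h$ be increasing with $\E h^2(B_1)<\infty$. Then
\begin{equation}\label{heat}
H(y,t)=\E h(y+B_1-B_t)
\end{equation}
is smooth and solves $H_t+\frac12H_{yy}=0$ for $t<1$. For any strategy satisfying (\ref{nodouble}), the limit $C_{1-}$ exists in $(-\infty,\infty]$ and
\begin{equation}\label{id}
X_1^\theta=\int_{B_1}^{Y_1}\big(f(Z_1)-h(x)\big)\,dx+N-K ,
\end{equation}
where $N$ is integrable with mean zero and $0\le K\le\infty$. Moreover, $K=0$ almost surely if and only if $\theta$ satisfies condition 1 of Theorem \ref{main}(c).
\end{proposition}

\begin{proof}
Put $\phi(y)=\int_0^yh(x)\,dx$ and $\Phi(y,t)=\E\phi(y+\sqrt{1-t}\,B_1)$. By Cauchy--Schwarz, $h(B_1)e^{c|B_1|}$ is integrable for every $c$. The same holds for $\phi$, since $|\phi(y)|\le|y|(|h(0)|+|h(y)|)$. We may therefore differentiate the heat kernel under the integral sign. For $t<1$, this shows that $H$ and $\Phi$ are smooth solutions of the backward heat equation, with $\Phi_y=H$ and
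\[
(1-t)H_y(y,t)=\E\big[(h(y+B_1-B_t)-h(y))(B_1-B_t)\big]>0 .
\]
Also, $\Phi$ is continuous up to $t=1$ by dominated convergence: for $|y|\le R$ an integrable bound is $\int_{|x|\le R+|B_1|}|h(x)|\,dx$.

On $[0,1)$, It\^o's formula gives
\begin{align*}
d\Phi(Y_t,t)&=P_{t-}\,dY_t+\tfrac12H_y(Y_{t-},t)\,(d[Y]^c_t-dt)+\Delta\Phi(Y_t,t)-P_{t-}\Delta Y_t,\\
dC_t&=P_{t-}\,d\theta_t+H_y(Y_{t-},t)\,d[Y,\theta]^c_t+\Delta P_t\,\Delta Y_t .
\end{align*}
Since $B=Y-\theta$, we have $t=[Y]^c_t-2[Y,\theta]^c_t+[\theta]^c_t$. Subtracting the first line from the second therefore yields
\begin{equation}\label{cost}
C_t=\Phi(Y_t,t)-\Phi(0,0)-\int_0^tP_{s-}\,dB_s+K_t,
\end{equation}
where
\[
K_t=\frac12\int_0^tH_y(Y_{s-},s)\,d[\theta]^c_s+\sum_{s\le t}\int_{Y_{s-}}^{Y_s}\big(H(Y_s,s)-H(x,s)\big)\,dx .
\]
Every jump contributes a strictly positive term, because $H(\cdot,s)$ is increasing. In particular $K_t$ is nondecreasing. By (\ref{nodouble}), the stochastic integral in (\ref{cost}) is a square integrable martingale on $[0,1]$. Letting $t\uparrow1$ and adding $P_1\Delta\theta_1$ thus extends (\ref{cost}) to $t=1$, with the sum now including $s=1$. Substitution in (\ref{X}) gives (\ref{id}) with
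\[
K=K_1,\qquad N=\E\phi(B_1)-\phi(B_1)+\int_0^1P_{s-}\,dB_s .
\]
Finally, $K=0$ exactly when $\theta$ has no jumps and $[\theta]^c=0$ on $[0,1)$. This is condition 1, since a continuous semimartingale has zero quadratic variation if and only if it has finite variation.
\end{proof}

The next lemma takes the place of the filtering and iterated logarithm arguments.

\begin{lemma}\label{bridge}
Under Assumptions \ref{a2} and \ref{a3}, the equation
\begin{equation}\label{sde}
dY_t=\frac{Z_t-Y_t}{\gamma(t)}\,dt+dB_t,\qquad Y_0=0,
\end{equation}
has a unique solution on $[0,1)$. The solution extends to a Brownian motion on $[0,1]$ in its own filtration, and $Y_1=Z_1$.
\end{lemma}

\begin{proof}
Let $k(t)=\exp\int_0^tds/\gamma(s)$. Equation (\ref{sde}) is equivalent to $d\big(k(Z-Y)\big)=k\,(dZ-dB)$. Its unique solution is therefore the continuous centered Gaussian process
\[
Y_t=Z_t-\frac{M_t}{k(t)},\qquad\text{where}\quad M_t=v+\int_0^tk(s)\,(dZ_s-dB_s).
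\]
Almost everywhere $k'\gamma=k$ and $\gamma'=\sigma_z^2-1$, so
\[
(k\gamma)'=k\sigma_z^2,\qquad (k^2\gamma)'=k^2(\sigma_z^2+1).
\]
By It\^o's isometry and $\gamma(0)=\sigma^2$, it follows that
\begin{align*}
\E[M_tZ_t]&=\sigma^2+\int_0^tk\sigma_z^2\,ds=k(t)\gamma(t),\\
\E[M_t^2]&=\sigma^2+\int_0^tk^2(\sigma_z^2+1)\,ds=k^2(t)\gamma(t).
\end{align*}
Hence $\E[Y_sM_s]=0$ and $\E[Y_sZ_s]=\E Z_s^2-\gamma(s)=s$. As $Z$ and $M$ are $\cF^I$-martingales, for $s\le t<1$ we get
\[
\E[Y_sY_t]=\E[Y_sZ_s]-\frac{\E[Y_sM_s]}{k(t)}=s .
\]
So $Y$ is a Brownian motion on $[0,1)$ in its own filtration. In particular it is an $L^2$-bounded martingale there, and has an almost sure limit $Y_1$. Since $\E(Z_t-Y_t)^2=\E[M_t^2]/k^2(t)=\gamma(t)\to0$, that limit is $Z_1$.
\end{proof}

Existence and the description of the optimal strategies now follow together.

\begin{proposition}\label{exist}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, parts (a) and (c) of Theorem \ref{main} hold.
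\end{proposition}

\begin{proof}
For any Brownian motion $\beta$, the process $H^*(\beta_t,t)=\E[f(\beta_1)\mid\cF^\beta_t]$ is bounded in $L^2$. Taking $\beta=B$ gives the first condition of Definition \ref{rule}. The second is inherited from $f$, and the third holds because $f^{-1}(f(Z_1))=Z_1$. Hence $H^*$ is admissible. By Lemma \ref{bridge}, $\theta^*$ is an inconspicuous strategy with $Y_1^*=Z_1$. Taking $\beta=Y^*$ then shows that $\theta^*$ satisfies (\ref{nodouble}) and that $H^*$ is rational.

Apply Proposition \ref{wealth} with $h=f$. For $\theta^*$ we have $K=0$, so its cost is finite and $\theta^*\in\cA(H^*)$. For any $\theta\in\cA(H^*)$, splitting the integral in (\ref{id}) at $Z_1$ gives
\begin{equation}\label{gap}
\E X_1^\theta=U-\E K-\E\int_{Y_1}^{Z_1}\big(f(Z_1)-f(x)\big)\,dx,
\qquad U=\E\int_{B_1}^{Z_1}\big(f(Z_1)-f(x)\big)\,dx .
\end{equation}
Since $f$ is increasing,
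\begin{equation}\label{mono}
0<\int_y^z\big(f(z)-f(x)\big)\,dx\le(z-y)\big(f(z)-f(y)\big)\qquad\text{for } y\ne z .
\end{equation}
Thus the constant $U$ is finite and $\E X_1^\theta\le U$, with equality if and only if $K=0$ and $Y_1=Z_1$ almost surely. The strategy $\theta^*$ attains this bound, which proves both (a) and (c).
\end{proof}

For uniqueness, we let the insider close half of any remaining gap at time $1$.

\begin{proposition}\label{unique}
Under Assumptions \ref{a1} and \ref{a2}, part (b) of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
Let $(H,\theta)$ be an equilibrium in which $Y$ is a Brownian motion, and put $h=H(\cdot,1)$. Rationality gives $H(Y_t,t)=\E[h(Y_1)\mid\cF^M_t]$. For $0<t<1$ the law of $Y_t$ has full support, so by continuity $H$ is given by (\ref{heat}). The integral in (\ref{id}) is dominated by the integrable variable
\[
|Y_1-B_1|\,\big(|f(Z_1)|+|h(Y_1)|+|h(B_1)|\big),
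\]
so the positive part of $X_1^\theta$ is integrable. Not trading is admissible, so $\E X_1^\theta\ge0$. Hence $X_1^\theta$ is integrable.

Set
\[
\delta=\tfrac12\big(h^{-1}(f(Z_1))-Y_1\big),\qquad \tilde\theta_t=\theta_t+\delta\,1_{\{t=1\}} .
\]
Nothing changes before time $1$, so $\tilde\theta\in\cA(H)$. Because $\theta=Y-B$ is continuous, (\ref{X}) gives
\[
X_1^{\tilde\theta}-X_1^\theta=\delta\big(f(Z_1)-h(Y_1+\delta)\big)=\delta\big(h(Y_1+2\delta)-h(Y_1+\delta)\big).
\]
This is nonnegative, and strictly positive wherever $\delta\ne0$. Optimality of $\theta$ forces $\delta=0$, that is, $h(Y_1)=f(Z_1)$ almost surely.

Both $Y_1$ and $Z_1$ are standard normal. Composing the increasing functions $h$ and $f$ with the normal quantile function therefore gives two quantile functions of the same law, so $h=f$ almost everywhere. By (\ref{heat}), $H=H^*$ for $t<1$. Moreover, $h$ and $f$ have the same one-sided limits at every point. They thus have the same points of continuity, and agree at those points.
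\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Conclusion}

With a Gaussian signal, the Markovian equilibrium can be verified without solving the market makers' filtering problem. The identities $\E[Y_tM_t]=0$ and $\E[Y_tZ_t]=t$ make the total order a Brownian motion, and its convergence at the terminal date is then automatic. The rate at which the insider's advantage vanishes plays no part in this argument. It decides only whether her total trading volume is finite.

\appendix
\section{Proof of Remark \ref{closed}}

Let $\cA_0(H)$ consist of the strategies in $\cA(H)$ that are semimartingales on $[0,1]$. If such a strategy satisfies condition 1 of Theorem \ref{main}(c), its continuous martingale part vanishes on $[0,1)$, hence on $[0,1]$. It then has bounded variation on $[0,1]$.

\emph{Part (b).} The proof of Proposition \ref{unique} compares $\theta$ only with $0$ and $\tilde\theta$. Both lie in $\cA_0(H)$ when $\theta$ does, so that proof applies unchanged.

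\emph{Part (c).} By (\ref{gap}), it suffices to show that the supremum of $\E X_1^\theta$ over $\cA_0(H^*)$ is still $U$. Stop $\theta^*$ at $T<1$. The resulting total order $Y^T_t=Y^*_{t\wedge T}+B_t-B_{t\wedge T}$ is a Brownian motion, so the stopped strategy lies in $\cA_0(H^*)$, and it has $K=0$. By (\ref{mono}), its expected wealth falls short of $U$ by at most $2\|f(Z_1)\|_2\,\|Z_1-Y_1^T\|_2$. This tends to $0$ as $T\uparrow1$, because $Z_1-Y_1^T=(Y_1^*-Y_T^*)-(B_1-B_T)$.

\emph{Part (a).} In view of Theorem \ref{main}, this part holds if and only if $\theta^*\in\cA_0(H^*)$. Equivalently, the total variation
\[
L=\int_0^1\frac{|G_t|}{\sqrt{\gamma(t)}}\,dt,\qquad G_t=\frac{Z_t-Y_t^*}{\sqrt{\gamma(t)}},
\]
must be almost surely finite. By the proof of Lemma \ref{bridge}, $G_t$ is standard normal for almost every $t$. Hence (\ref{root}) implies $\E L<\infty$.

The converse is the argument of Jeulin's lemma \cite{J}. If $L<\infty$ almost surely, choose $m$ with $\mathbb P(L\le m)\ge3/4$. Since $\mathbb P(|G_t|\ge1/2)\ge1/2$, we have $\E[|G_t|1_{\{L\le m\}}]\ge1/8$. Therefore
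\[
m\ge\E\big[L\,1_{\{L\le m\}}\big]\ge\frac18\int_0^1\gamma(t)^{-1/2}\,dt ,
\]
which gives (\ref{root}). \qed

\end{document}
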